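# A short convergence proof for a general asynchronous block iterative model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su, Bhaya and Kaszkurewicz showed that a time-varying asynchronous block iteration with bounded delays converges under three conditions: every block is updated infinitely often, the operators contract uniformly towards a common point on a ball of a weighted maximum norm, and the iteration starts in that ball. This note gives a short, self-contained proof that replaces the usual construction of epochs, and the induction over them, by one passage to an upper limit. The proof allows unbounded delays, provided old iterates eventually cease to be used. It also covers updates with scalar weights under an averaged contraction condition. Finally, it covers diagonal weights when the block norms are weighted maximum norms and the total weight stays in a compact subinterval of $(0,2/(1+q))$, where $q$ is the contraction constant.

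*AMS classification:* 65Y05; 65H10

*Keywords:* Asynchronous iterations; Weighted maximum norm; Contraction; Upper limit

## 1. Introduction

The convergence theory of asynchronous iterations began with Chazan and Miranker [4] and was extended to nonlinear contractions by, among others, Baudet [1] and El Tarazi [5]. Bertsekas and Tsitsiklis [3] organized it around a theorem on nested product sets; see also the survey [8]. Su, Bhaya and Kaszkurewicz [11] introduced a time-varying block model that includes multisplitting and team algorithms. They proved a basic convergence theorem, a variant of which is in [7], and stated two extensions to weighted updates without full proofs. More recently, Feyzmahdavian and Johansson [6] treated maximum norm contractions by means of separately proved lemmas on scalar sequences with delays.

The classical argument, followed in [11], cuts time into epochs and shows by induction that each epoch gains one contraction factor. The proof below needs no epochs. The errors are bounded, and their upper limit $L$ satisfies $L\le qL$ with $q<1$. Both ingredients are familiar. The boundedness step is standard (see, for example, [2, Theorem 3.1, step (i)]). Proving boundedness and then taking upper limits is a device from small-gain theorems in control theory [9, 12], including those with communication delays [10]. The contribution here is the observation that these two steps suffice for the model of [11].

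Theorems 1 and 3 of [11] are proved in full. Theorem 2 of [11] is proved with "monotone norm" read as "weighted maximum norm" and, if over-relaxation is allowed, with the weights bounded away from $2/(1+q)$. Section 4 shows that the statement is false if either qualification is dropped. No result from the literature is used in the proofs.

## 2. The block asynchronous model

Let $E=E_1\times\dots\times E_N$ be a product of normed spaces $(E_n,\|\cdot\|_n)$, and fix positive numbers $v_1,\dots,v_N$. For a block $x_n\in E_n$ and a vector $x\in E$, write

$$
\|x_n\|_v=\frac{\|x_n\|_n}{v_n},\qquad \|x\|_v=\max_{1\le n\le N}\|x_n\|_v .
$$

Fix $x^*\in E$ and $0<\delta\le\infty$, and put $\mathcal B=\{x\in E:\|x-x^*\|_v\le\delta\}$.

At step $k=0,1,\dots$, the blocks with indices in a set $S_k\subseteq\{1,\dots,N\}$ are updated. The others are copied: $x_n^{k+1}=x_n^k$ for $n\notin S_k$. The sequence $\{S_k\}$ is *admissible* if every $n$ belongs to infinitely many $S_k$. The basic update is

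$$
x_n^{k+1}=G_{n,k}(z^{n,k}),\qquad n\in S_k, \tag{1}
$$

with $G_{n,k}:E\to E_n$. The weighted update uses a finite set $U_{n,k}$ of processors, with operators $G_{n,j,k}:E\to E_n$:

$$
x_n^{k+1}=(I-W_{n,k})\,y_n^k+\sum_{j\in U_{n,k}}D_{n,j,k}\,G_{n,j,k}(z^{n,j,k}),\qquad n\in S_k. \tag{2}
$$

Here the weights $D_{n,j,k}$ are nonnegative diagonal matrices or nonnegative multiples of the identity, and $W_{n,k}=\sum_{j\in U_{n,k}}D_{n,j,k}$.

The vectors $z^{n,k}$, $z^{n,j,k}$ and $y^k$ read at step $k$ are assembled from the iterates $x^{r_k},\dots,x^k$, where

$$
0\le r_k\le k,\qquad r_k\to\infty .
$$

The delay bound $B$ of [11] is the case $r_k=\max\{0,k-B+1\}$. Throughout, each vector $u$ read at step $k$ is assumed to satisfy

$$
\|u_n-x_n^*\|_n\le\max_{r_k\le l\le k}\|x_n^l-x_n^*\|_n,\qquad 1\le n\le N. \tag{3}
$$

This is part of the definition of an $x^*$-combination, which is a standing assumption in [11, Section 3]. It holds, for instance, when each block of $u$ is copied from one of these iterates.

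Denote the error and the largest recent error by

$$
e_k=\|x^k-x^*\|_v,\qquad m_k=\max_{r_k\le l\le k}e_l .
$$

By (3), every vector $u$ read at step $k$ satisfies

$$
\|u-x^*\|_v\le m_k. \tag{4}
$$

## 3. Convergence results

The theorems are numbered as in [11]. The first is the main result.

**Theorem 1.** *Let $\{S_k\}$ be admissible and $0\le q<1$. Suppose that*

$$
\|G_{n,k}(x)-x_n^*\|_v\le q\|x-x^*\|_v\qquad(x\in\mathcal B,\ k\ge0,\ n\in S_k). \tag{5}
$$

*Then iteration (1) converges to $x^*$ from every $x^0\in\mathcal B$.*

The condition $x^0\in\mathcal B$ is implicit in Theorem 1 of [11] and explicit in the other two theorems there. It is needed because (5) says nothing outside $\mathcal B$.

**Proof.** By (4) and (5),

$$
\|x_n^{k+1}-x_n^*\|_v\le q\,m_k\qquad\text{whenever } n\in S_k \text{ and } m_k\le\delta. \tag{6}
$$

Recall that $e_0\le\delta$. If $m_k\le e_0$, then every block of $x^{k+1}$, whether updated or copied, has error at most $e_0$. By induction, $e_k\le e_0$ for all $k$. Hence (6) applies at every step, and $L=\limsup_k e_k$ is finite. Since $r_k\to\infty$, we also have $\limsup_k m_k\le L$.

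Block $n$ is updated infinitely often and is constant between updates. Therefore

$$
\limsup_{k\to\infty}\|x_n^k-x_n^*\|_v
=\limsup_{k\to\infty,\ n\in S_k}\|x_n^{k+1}-x_n^*\|_v\le qL .
$$

Taking the maximum over the finitely many blocks gives $L\le qL$, so $L=0$. $\square$

This proof uses the update rule only through (6). To treat iteration (2), it is therefore enough to check (6) with some constant smaller than one.

**Theorem 2.** *Let each $E_n=\mathbb R^{d_n}$ carry a weighted maximum norm $\|u\|_n=\max_i|u_i|/w_{n,i}$, with $w_{n,i}>0$. Let $\{S_k\}$ be admissible and $0\le q<1$. Suppose that, for all $k$, $n\in S_k$ and $j\in U_{n,k}$,*

$$
\|G_{n,j,k}(x)-x_n^*\|_v\le q\|x-x^*\|_v\qquad(x\in\mathcal B), \tag{7}
$$

$$
\alpha I\le W_{n,k}\le\omega I, \tag{8}
$$

*where $\alpha$ and $\omega$ are constants with $0<\alpha\le\omega<2/(1+q)$. Then iteration (2) converges to $x^*$ from every $x^0\in\mathcal B$.*

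If the weight $I-W_{n,k}$ of the old value is nonnegative, the upper bound in (8) holds automatically with $\omega=1$. With scalar weights, the block norms may be arbitrary, and individual operators need not contract.

**Theorem 3.** *Let $\{S_k\}$ be admissible and $0\le q<1$. Let $D_{n,j,k}=\beta_{n,j,k}I$ with $\beta_{n,j,k}\ge0$, and put $\beta_{n,0,k}=1-\sum_{j\in U_{n,k}}\beta_{n,j,k}$. Suppose that there are numbers $q_{n,j,k}\ge0$ such that, for all $k$, $n\in S_k$ and $j\in U_{n,k}$,*

$$
\|G_{n,j,k}(x)-x_n^*\|_v\le q_{n,j,k}\|x-x^*\|_v\qquad(x\in\mathcal B), \tag{9}
$$

$$
|\beta_{n,0,k}|+\sum_{j\in U_{n,k}}\beta_{n,j,k}\,q_{n,j,k}\le q. \tag{10}
$$

*Then iteration (2) converges to $x^*$ from every $x^0\in\mathcal B$.*

**Proof of Theorems 2 and 3.** Let $n\in S_k$ and $m_k\le\delta$. By (4), all vectors read at step $k$ lie in $\mathcal B$. The weights in (2) sum to $I$, so

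$$
x_n^{k+1}-x_n^*=(I-W_{n,k})(y_n^k-x_n^*)+\sum_{j\in U_{n,k}}D_{n,j,k}\bigl(G_{n,j,k}(z^{n,j,k})-x_n^*\bigr). \tag{11}
$$

For Theorem 3, take norms in (11). By (4), (9) and (10),

$$
\|x_n^{k+1}-x_n^*\|_v\le\Bigl(|\beta_{n,0,k}|+\sum_{j\in U_{n,k}}\beta_{n,j,k}\,q_{n,j,k}\Bigr)m_k\le q\,m_k,
$$

which is (6).

For Theorem 2, take coordinate $i$ in (11), and let $t\in[\alpha,\omega]$ be the $i$th diagonal entry of $W_{n,k}$. By (4) and (7),

$$
\frac{|(x_n^{k+1}-x_n^*)_i|}{v_n\,w_{n,i}}\le\bigl(|1-t|+qt\bigr)m_k .
$$

The continuous function $|1-t|+qt$ equals $1-(1-q)t$ for $t\le1$ and $(1+q)t-1$ for $t\ge1$. It is thus smaller than one on $(0,2/(1+q))$, and its maximum $\tilde q$ on $[\alpha,\omega]$ satisfies $\tilde q<1$. Maximizing over $i$ gives (6) with $\tilde q$ in place of $q$. $\square$

## 4. Two examples: the hypotheses of Theorem 2

Theorem 2 of [11] assumes "monotone" block norms and $\alpha I\le W_{n,k}\le\frac{2}{1+q}I$. The following examples explain the formulation adopted above. In both, $N=1$, $v_1=1$, $x^*=0$ and $\delta=\infty$. A single processor works at every step without delay, so (2) becomes

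$$
x^{k+1}=(I-W_k)x^k+W_kG_k(x^k).
$$

**Example 1 (the block norm).** In [11], the term "monotone" is applied to a weighted maximum norm, and the Euclidean norm is presented as falling outside the monotone case. Moreover, monotone norms are asserted there to give (3) for every coordinatewise convex combination. That property forces the unit ball to be closed under exchanging coordinates between its points. The ball is then a product of intervals, so the norm is a weighted maximum norm.

The term also has a wider meaning: $|u|\le|u'|$ coordinatewise implies $\|u\|\le\|u'\|$. With that meaning the theorem is false. Take $\mathbb R^2$ with the Euclidean norm, and set

$$
\begin{aligned}
G_k(x)&=\tfrac45\|x\|_2\,(1,0)^{\mathrm T}, & W_k&=\operatorname{diag}(1,\tfrac14) &&\text{for even }k,\\
G_k(x)&=\tfrac45\|x\|_2\,(0,1)^{\mathrm T}, & W_k&=\operatorname{diag}(\tfrac14,1) &&\text{for odd }k.
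\end{aligned}
$$

Conditions (7) and (8) hold with $q=\frac45$, $\alpha=\frac14$ and $\omega=1$. Yet the iterates starting from $x^0=(3,4)^{\mathrm T}$ are periodic:

$$
(3,4)^{\mathrm T}\mapsto(4,3)^{\mathrm T}\mapsto(3,4)^{\mathrm T}\mapsto\cdots .
$$

**Example 2 (the relaxation bound).** If $I-W_{n,k}$ may have negative entries, the endpoint $\omega=2/(1+q)$ must be excluded. Take $E=\mathbb R$, $G_k(x)=-qx$ and $W_k=2/(1+q)$. Then $x^{k+1}=-x^k$, which does not converge unless $x^0=0$.

## 5. Discussion of the proof

The proof of Theorem 1 in [11] has three stages:

1. For every time $K$, an induction on later times shows that a block updated at $K$ retains its improved bound.
2. Times $K_0<K_1<\cdots$ are constructed recursively, so that between two of them old data expire and every block is then updated.
3. A second induction, on $j$, gives $e_k\le q^je_0$ for $k>K_j$.

A deduction from the nested-set theorem [3, 8] is short to write, but the choice of times and the induction over levels then take place in the proof of that theorem. The approach of [6] first converts the iteration into a scalar inequality with delays, and then applies a sequence lemma [6, Lemma 3.2] that has its own proof.

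The proof in Section 3 keeps only the invariance of the initial ball. It has no epochs, nested sets or comparison sequence. They are unnecessary because an upper limit is unaffected by repeating terms, is not increased by looking back over a window whose left end tends to infinity, and commutes with a finite maximum. These three facts handle idle blocks, delays and the block structure, respectively. What remains is $L\le qL$, the same inequality that proves uniqueness of the fixed point of a contraction. I have not found this argument in the literature on asynchronous iterations, although one so short may be known informally.

**Remark.** The longer arguments also yield quantitative information: the estimate per epoch in stage 3 and, under further assumptions on the schedule, the rates in [6]. Such estimates are not part of the theorems of [11] and are not claimed here. Admissibility alone gives no rate in terms of $k$, since a block may remain idle for arbitrarily long.
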